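\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Minimax Sample Complexity of Discounted Reinforcement Learning\\ with Optimized Certainty Equivalents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

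\begin{abstract}
We consider learning from a generative model in finite discounted MDPs whose objective applies an optimized certainty equivalent (OCE) at every step. For each utility $u$ with full domain and each effective horizon $H=\frac1{1-\gamma}$, we define an explicit quantity $C_u$ through two one-dimensional maximizations. We prove that model-based value iteration learns both the optimal Q-value and an $\eps$-optimal policy from $\widetilde{\mathcal O}(SA\,C_u/\eps^2)$ samples, for all $\eps\in(0,H]$. We then show, for every such utility, that this is the minimax rate of policy learning up to one logarithmic factor, provided $H\ge2$, $A\ge 2$, $S\ge 7H$ and $\eps$ is small enough. The quantity $C_u$ is of order $H^4(1-\gamma\tau)/\tau$ for $\mathrm{CVaR}_\tau$, $H\beta^{-2}\sinh^2(\beta H/2)$ for entropic risk, and $H^4$ for mean-variance. In these three cases our upper bound improves on the best known ones, and we match it for value learning as well, for all $S\ge2$.
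\end{abstract}

\section{Introduction}

An agent that maximizes expected return is indifferent to how the return is spread. Risk-sensitive reinforcement learning (RL) addresses this by replacing the expectation with a risk measure. Optimized certainty equivalents (OCEs) \cite{BT07} are a convenient family for the purpose. Each is generated by a concave utility $u$, and the family contains conditional value-at-risk (CVaR), entropic risk and the monotone form of mean-variance. When the OCE is applied recursively to the reward-to-go, Bellman equations hold and stationary policies are optimal \cite{BJ24}.

This paper asks how many calls to a generative model are needed to learn under a recursive OCE. Consider a discounted MDP with $S$ states, $A$ actions and effective horizon $H=\frac1{1-\gamma}$. Mortensen and Talebi \cite{MT26} showed that, apart from the risk-neutral case, learning is possible for all discount factors exactly when $u$ is finite everywhere. For such $u$, their main theorem gives the sample complexities
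\begin{equation}\label{eq:old}
\widetilde{\mathcal O}\Big(\frac{SA\,H^2u(-H)^2}{\eps^2}\Big)\quad\text{and}\quad
\widetilde{\mathcal O}\Big(\frac{SA\,H^4u(-H)^2}{\eps^2}\Big)
\end{equation}
for value learning and policy learning, respectively. They left the correct dependence on $H$ open. Gaps also remain in the specialized analyses of CVaR \cite{DKZ25} and entropic risk \cite{BMT26}.

\subsection{Main Contributions}

We determine how the sample complexity of policy learning depends on the utility and the horizon, for every utility with full domain. The answer is the quantity $C_u$ defined in \eqref{eq:C}.

First, we prove that the algorithm MB-OCE-VI of \cite{MT26} solves both learning problems with $\widetilde{\mathcal O}(SA\,C_u/\eps^2)$ samples (Theorem \ref{thm:upper}). The bound has no lower-order term and requires no smoothness or growth condition on $u$. We always have $C_u\le 3H^3|u(-H)|$. For $\gamma\ge\frac12$, the policy bound in \eqref{eq:old} therefore improves by at least a factor of order $H|u(-H)|\ge H^2$.

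Second, we prove a matching lower bound for policy learning for every such $u$, valid against adaptive sampling (Theorem \ref{thm:policy}). For value learning we match two of the three terms of $C_u$ in general (Theorem \ref{thm:value}). For CVaR, entropic risk and mean-variance, we obtain the minimax rates of both problems (Corollary \ref{cor:three}).

The main tool is a simulation lemma stating that Q-values are Lipschitz in the transition kernel, with respect to a Hellinger-type distance, with constant $\mathcal O(\sqrt{C_u})$. An OCE equals an expectation under a tilted distribution plus a penalty. We bound the sampling noise of one Bellman update by this penalty and by the tilted variance. Both have bounded discounted sums along the tilted chain.

\subsection{Related Work}

\paragraph{Risk-neutral discounted RL.}
The minimax rate with a generative model is $\widetilde\Theta(SAH^3/\eps^2)$. Azar et al.\ \cite{AMK13} obtained it through a total-variance argument. Agarwal et al.\ \cite{AKY20} introduced absorbing MDPs to separate the empirical value function from the samples. The full range of $\eps$ was reached in \cite{LWCC24}, and for the unmodified plug-in method in \cite{ZC24}. Sharp logarithmic factors are given in \cite{ZC26}. We use the construction of \cite{AKY20} unchanged, and we adapt the variance argument of \cite{AMK13} to the tilted chain.

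\paragraph{Risk-sensitive RL.}
The closest work is \cite{MT26}, whose setting and algorithm we adopt. For recursive CVaR, Deng et al.\ \cite{DKZ25} prove upper and lower bounds that differ by a factor $1/\tau$ when $\tau$ is small. For recursive entropic risk, Bahrami et al.\ \cite{BMT26} remove the exponential gap left in \cite{MT25}, and a polynomial gap in $H$ remains. These two papers also cover risk-seeking agents, which we do not. Finite-horizon entropic risk is treated in \cite{EV26}.

The tilted representation of an OCE is due to Ben-Tal and Teboulle \cite{BT07}. Xu et al.\ \cite{XGH23} use the associated change of measure for episodic regret bounds. The same duality identifies recursive OCEs with the penalized robust MDPs of \cite{YWKJZ23}. Propagating errors along a worst-case kernel is standard in robust RL \cite{Shi23,DKZ25}. The principle that a Hellinger modulus of continuity governs minimax estimation goes back to Donoho and Liu \cite{DL91}.

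\section{Setting: RL under Recursive OCE}

\paragraph{Notations.}
We write $\|\cdot\|$ for the max-norm, $t_+=\max\{t,0\}$, and $\E[Y;E]=\E[Y\one_E]$. The relation $\asymp$ means equality up to absolute constants. For distributions $p,p'$ on a finite set, let
\[
d(p,p')=\arccos\sum_i\sqrt{p_ip_i'}.
\]
This is the length of the great-circle arc between the unit vectors $\sqrt p$ and $\sqrt{p'}$. Every point of the arc is the square root of a distribution. Jensen's inequality and $\cos t\le e^{-t^2/2}$ on $[0,\frac\pi2]$ give
\begin{equation}\label{eq:dist}
\|\sqrt p-\sqrt{p'}\|_2^2\le d(p,p')^2\le\KL(p'\|p)\le\chi^2(p'\|p).
\end{equation}

\subsection{Optimized Certainty Equivalents}

As in \cite{MT26}, $\U_1$ is the set of concave non-decreasing functions $u:\R\to\R$ with $u(0)=0$ and $1\in\partial u(0)$. Here $\partial u$ is the superdifferential, and $u'_+$ will denote the right derivative. We fix $u\in\U_1$ throughout. The OCE of a vector $v$ under a distribution $p$ is
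\[
\rho_p(v)=\sup_{\eta\in\R}\Big\{\eta+\sum_ip_i\,u(v_i-\eta)\Big\}.
\]
It is monotone in $v$ and commutes with adding constants, so it is $1$-Lipschitz in $v$. Since $u(t)\le t$, it is at most $p\cdot v$.

For $x>0$ we define the loss, its slope, and the zero of its tangent line:
\[
\ell(x)=-u(-x),\qquad b(x)=u'_+(-x),\qquad z(x)=x-\frac{\ell(x)}{b(x)}.
\]
The function $\ell$ is convex with left derivative $b$, and $x\le\ell(x)\le xb(x)$. The number $z(x)\ge0$ vanishes when $\ell$ is linear on $[0,x]$. By concavity,
\begin{equation}\label{eq:osc}
u(x-\eta)-u(-\eta)\le\ell(x)\qquad\text{for }0\le\eta\le x.
\end{equation}

\subsection{Discounted Markov Decision Processes and Recursive OCE Objectives}

An MDP $M=(\cS,\cA,P,R,\gamma)$ has $S$ states, $A$ actions, transition laws $P_{s,a}$, known rewards $R(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. A policy is a map $\pi:\cS\to\cA$. The operators
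\[
(\T^\pi Q)(s,a)=R(s,a)+\gamma\rho_{P_{s,a}}\big(Q(\cdot,\pi(\cdot))\big),\qquad
(\T Q)(s,a)=R(s,a)+\gamma\rho_{P_{s,a}}\big(\max_{a'}Q(\cdot,a')\big)
\]
are monotone $\gamma$-contractions. Their fixed points $Q^\pi$ and $Q^*=\max_\pi Q^\pi$ take values in $[0,H]$. We set $V^\pi(s)=Q^\pi(s,\pi(s))$ and $V^*(s)=\max_aQ^*(s,a)$. A subscript indicates the kernel when needed.

\subsection{Learning Performance}

A call to the generative model at $(s,a)$ returns a fresh sample from $P_{s,a}$. An algorithm may randomize and choose its calls adaptively. It makes at most $T$ calls.

\begin{definition}
An algorithm is \emph{$(\eps,\delta)$-value-correct} if its output $Q$ satisfies $\P(\|Q-Q^*\|\le\eps)\ge1-\delta$ on every MDP with the given $S$, $A$ and $\gamma$. It is \emph{$(\eps,\delta)$-policy-correct} if its output $\pi$ satisfies $\P(\|V^*-V^\pi\|\le\eps)\ge1-\delta$ on every such MDP.
\end{definition}

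\section{Model-Based OCE Value Iteration}

We recall MB-OCE-VI from \cite{MT26}. It draws $N$ samples at each pair $(s,a)$, so that $T=NSA$, and forms the empirical kernel $\widehat P$. Let $\widehat M$ be the resulting MDP, with Bellman operator $\widehat\T$ and optimal values $\widehat Q^*,\widehat V^*$. Starting from $Q_0\equiv H/2$, the algorithm computes $Q_k=\widehat\T^kQ_0$. It returns $Q_k$ and a policy $\pi_k$ that is greedy for $Q_k$. By contraction,
\begin{equation}\label{eq:VI}
\|Q_k-\widehat Q^*\|\le\tfrac H2e^{-k/H}.
\end{equation}

\section{Sample Complexity Analysis of MB-OCE-VI}

For $x\in(0,H]$, define
\begin{gather*}
F(x)=\min\big\{1,\,H\big(1-u'_+(H-x)\big)\big\}\,\frac{\ell(x)^2}{b(x)},\\
W(x)=\frac{(b(x)-1)\,x^2}{B(x)^2},\qquad\text{where}\quad B(x)=1+z(x)+\Big(1-\frac1{b(x)}\Big)u\Big(\frac{x^2}H\Big).
\end{gather*}
Let $\cI=\{x\in(0,H/4]:\ z(x)\le x/8,\ u'_+(x^2/H)\le\frac12\}$. With the convention $\sup\emptyset=0$, set
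\begin{equation}\label{eq:C}
F=\sup_{0<x\le H}F(x),\qquad W=\sup_{x\in\cI}W(x),\qquad C_u=H^3+HF+H^2W.
\end{equation}
The term $H^3$ is the risk-neutral cost. The term $HF$ is the cost of estimating the probability of a rare fall from a valuable state. The term $H^2W$ appears when the loss is nearly linear and gains are heavily discounted. The OCE can then treat a bad outcome as almost certain, and errors in its probability add up over about $H/B(x)$ steps.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c_0$ such that the following holds for all $u\in\U_1$, $\gamma\in(0,1)$, $\eps\in(0,H]$ and $\delta\in(0,1)$. If $k\ge H\log(10H^2/\eps)$ and
\[
T\ge c_0\,\frac{SA\,C_u}{\eps^2}\log\Big(\frac{22SAH^2}{\eps\delta}\Big),
\]
then, with probability at least $1-\delta$, both $\|Q^*-Q_k\|\le\eps$ and $\|V^*-V^{\pi_k}\|\le\eps$.
\end{theorem}

The proof gives $c_0=2^{31}$; we have not optimized constants. The next proposition, proved in Appendix \ref{app:aux}, evaluates $C_u$.

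\begin{proposition}\label{prop:eval}
For every $u\in\U_1$, $C_u\le3H^3|u(-H)|$. If $\gamma\ge\frac12$, the following also hold.
\begin{enumerate}
\item[(i)] Let $u$ have slope $\lambda_1\in[0,1]$ on $(0,\infty)$ and slope $\lambda_2\ge1$ on $(-\infty,0)$. Then, with $\lambda_2/0=\infty$,
\[
C_u\asymp H^3\big(1+\min\{(1-\lambda_1)(\lambda_2-1)H,\ \lambda_2/\lambda_1\}\big).
\]
For $\mathrm{CVaR}_\tau$, where $\lambda_1=0$ and $\lambda_2=1/\tau$, this is $H^4(1-\gamma\tau)/\tau$.
\item[(ii)] For entropic risk, $u(t)=(1-e^{-\beta t})/\beta$ with $\beta>0$, we have $C_u\asymp H\beta^{-2}\sinh^2(\beta H/2)$.
\item[(iii)] For mean-variance with weight $\lambda>0$, where $u(t)=t-\lambda t^2/2$ for $t\le1/\lambda$ and $u$ is constant afterwards, we have $C_u\asymp H^3(1+\lambda H)$.
\end{enumerate}
\end{proposition}

\subsection{Comparison with Existing Sample Complexity Bounds}

Table \ref{tab} compares Theorem \ref{thm:upper} with the best earlier upper bounds known to us. Since $|u(-H)|\ge H$, our bound is never worse than \eqref{eq:old} for $\gamma\ge\frac12$, up to constants and logarithms. Its logarithmic factor does not depend on $u$.

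\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
Risk measure & Earlier, value & Earlier, policy & Theorem \ref{thm:upper}, both\\
\midrule
Any $u\in\U_1$ & $H^2u(-H)^2$ \cite{MT26} & $H^4u(-H)^2$ \cite{MT26} & $C_u\le 3H^3|u(-H)|$\\
$\mathrm{CVaR}_\tau$, $\tau<\gamma$ & $H^4/\tau^2$ \cite{MT26} & $H^4/\tau^2$ \cite{DKZ25} & $H^4(1-\gamma\tau)/\tau$\\
Entropic & $H^2\mathcal E$ \cite{BMT26} & $H^2\min\{S,H^2\}\,\mathcal E$ \cite{BMT26} & $H\mathcal E$\\
Mean-variance, $\lambda=1$ & $H^6$ \cite{MT26,YWKJZ23} & $H^8$ \cite{MT26} & $H^4$\\
\bottomrule
\end{tabular}
\caption{Upper bounds for $\gamma\ge\frac12$, in units of $SA/\eps^2$ and up to logarithms. Here $\mathcal E=\beta^{-2}\sinh^2(\beta H/2)$.}
\label{tab}
\end{table}

\paragraph{CVaR.}
Deng et al.\ \cite{DKZ25} give a policy learning lower bound of order $SAH^4(1-\gamma\tau)/(\tau\eps^2)$. They match it when $\tau$ is constant or $\tau\ge\gamma$. Theorem \ref{thm:upper} matches it for every $\tau$.

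\paragraph{Entropic.}
Relative to \cite{BMT26}, we save a factor $H$ for value learning and a factor $H\min\{S,H^2\}$ for policy learning. As $\beta\to0$, our bound recovers the risk-neutral rate.

\subsection{Proof of Theorem \ref{thm:upper}}

The proof rests on two lemmas, both proved in Appendix \ref{app:upper}. The first is deterministic.

\begin{lemma}[Simulation lemma]\label{lem:sim}
Let two MDPs differ only in their kernels $P$ and $P'$. For every policy $\pi$,
\[
\|Q^\pi_P-Q^\pi_{P'}\|\le2^{13}\sqrt{C_u}\,\max_{s,a}d(P_{s,a},P'_{s,a}).
\]
The same bound holds for $\|Q^*_P-Q^*_{P'}\|$.
\end{lemma}

Taking $P'=\widehat P$ would lose a factor $S$ in the sample size. However, on any one vector, the empirical law acts like a law that is much closer to the truth.

\begin{lemma}\label{lem:conc}
Fix $v\in[0,H]^S$ and $L,\zeta>0$. Let $\widehat p$ be the empirical law of $N$ independent samples from $p$. With probability at least $1-(H/\zeta+2)e^{-L}$, there is a law $p'$ such that $d(p,p')^2\le L/N$ and $|\rho_{p'}(v)-\rho_{\widehat p}(v)|\le\zeta$.
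\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $\zeta=\eps/(20H)$ and $L=2\log(22SAH^2/(\eps\delta))$.

Following \cite{AKY20}, for $s\in\cS$ and $c\in[0,H]$, modify $\widehat M$ by making $s$ absorbing with reward $(1-\gamma)c$ under all actions. Let $\widehat V^{s,c}\in[0,H]^S$ be the optimal value of the modified MDP. It is independent of the samples drawn at $s$. By contraction, $\|\widehat V^{s,c}-\widehat V^{s,c'}\|\le|c-c'|$. For $c=\widehat V^*(s)$, the vector $\widehat V^*$ solves the modified Bellman equation, so $\widehat V^{s,c}=\widehat V^*$.

Apply Lemma \ref{lem:conc} to $P_{s,a}$ and $\widehat V^{s,c}$, for all $(s,a)$ and all $c\in\zeta\mathbb Z\cap[0,H]$. The total failure probability is at most $SA(H/\zeta+2)^2e^{-L}\le\delta$. Assume that no failure occurs. For each $s$, take a grid point $c$ within $\zeta$ of $\widehat V^*(s)$. The corresponding laws form a kernel $P'$ with
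\[
d(P_{s,a},P'_{s,a})^2\le\frac LN,\qquad
\big|\rho_{P'_{s,a}}(\widehat V^*)-\rho_{\widehat P_{s,a}}(\widehat V^*)\big|\le3\zeta\qquad\text{for all }(s,a).
\]

Thus $\|\T_{P'}\widehat Q^*-\widehat Q^*\|\le3\zeta$. By \eqref{eq:VI}, $\|Q_k-\widehat Q^*\|\le\zeta$, and so $\|\T_{P'}Q_k-Q_k\|\le5\zeta$. As $\pi_k$ is greedy, $\T_{P'}Q_k=\T^{\pi_k}_{P'}Q_k$. By contraction, both $Q^*_{P'}$ and $Q^{\pi_k}_{P'}$ lie within $5H\zeta=\eps/4$ of $Q_k$.

If $N\ge2^{30}C_uL/\eps^2$, Lemma \ref{lem:sim} shows that replacing $P'$ by $P$ moves each of them by at most $\eps/4$. Hence $\|Q^*-Q_k\|\le\eps/2$ and $\|Q^{\pi_k}-Q_k\|\le\eps/2$. Finally, for every $s$,
\[
V^*(s)\le Q_k(s,\pi_k(s))+\eps/2\le V^{\pi_k}(s)+\eps.\qedhere
\]
\end{proof}

\section{Lower Bounds}

We use two constructions. The first is a state that either loops or leaves for an absorbing state, as in \cite{AMK13,DKZ25}. It yields the terms $H^3$ and $HF$. The second is a random walk on a grid of values, with one slightly better action hidden at each interior state. It yields $H^2W$. Both are analyzed in Appendix \ref{app:lower}.

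In this section we assume $\gamma\ge\frac12$, $S,A\ge2$ and $\delta\le\frac18$. The symbols $c_1,c_2$ denote positive absolute constants.

\subsection{Value Learning Lower Bounds}

\begin{theorem}\label{thm:value}
Let $u\in\U_1$ and $\eps\le H/9$. Every $(\eps,\delta)$-value-correct algorithm has $T\ge c_1SAH^3/\eps^2$. Moreover, for each $x\in(0,H]$ with $\eps\le F(x)/(9\ell(x))$, it has
\[
T\ge c_1\,\frac{SA\,HF(x)}{\eps^2}.
\]
Both bounds also hold for $(\eps,\delta)$-policy-correct algorithms.
\end{theorem}

If $F>0$, choose $x_*$ with $F(x_*)\ge F/2$ and put $\bar\eps=F(x_*)/(9\ell(x_*))$, which is at most $H/9$. If $F=0$, put $\bar\eps=H/9$. For $\eps\le\bar\eps$, both problems then need $\Omega(SA(H^3+HF)/\eps^2)$ samples.

\subsection{Policy Learning Lower Bounds}

\begin{theorem}\label{thm:policy}
Let $u\in\U_1$, $S\ge7H$ and $\eps\le\min\{\bar\eps,\,2^{-19}\sqrt H\}$. Every $(\eps,\delta)$-policy-correct algorithm has
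\[
T\ge c_2\,\frac{SA\,C_u}{\eps^2}.
\]
\end{theorem}

\subsection{Discussion of Bounds}

Theorems \ref{thm:upper} and \ref{thm:policy} differ by one logarithmic factor and by constants that do not depend on $u$. For the standard risk measures, the first construction already suffices. The following corollary is proved in Appendix \ref{app:aux}.

\begin{corollary}\label{cor:three}
Consider CVaR, entropic risk or mean-variance. Let $\eps\le H/36$, and in the entropic case let also $\eps\le1/(18\beta)$. For all $S,A\ge2$, the minimax sample complexities of value learning and of policy learning are both of order $SA\,C_u/\eps^2$, up to the logarithmic factor in Theorem \ref{thm:upper}.
\end{corollary}

For entropic risk with large $\beta H$, this raises the lower bound of \cite{MT25} by a factor $H$, up to logarithms.

\begin{remark}
Corollary 1 of \cite{MT26} (May 2026 version) states a CVaR lower bound proportional to $\tau^{-2}$. This cannot hold with constants independent of $\tau$, however small $\eps$ is. By \eqref{eq:dist}, $\E\,d(P_{s,a},\widehat P_{s,a})^2\le S/N$. Markov's inequality and Lemma \ref{lem:sim} then show that $N=\mathcal O(S^2AC_u/(\delta\eps^2))$ suffices. For fixed $S,A,\gamma,\delta$, this is $\mathcal O(1/(\tau\eps^2))$. The proof in \cite{MT26} uses the transition probability $(1+\tau)/2$, whereas the auxiliary result it invokes requires at least $1-\tau$. That change costs a factor $\tau$.
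\end{remark}

\section{Concluding Remarks}

Plug-in value iteration is minimax optimal for policy learning under every recursive OCE with full domain, up to a logarithmic factor, in the range of Theorem \ref{thm:policy}. The rate can be read off from the utility through \eqref{eq:C}.

Three questions remain. For value learning, our bounds match for CVaR and whenever $H^2W=\mathcal O(H^3+HF)$. Otherwise they may differ by a further factor of at most $\mathcal O(H)$, because $W\le2F$ by Lemma \ref{lem:secant}. We also do not know the rate for general $u$ when $S$ is small or $\eps$ is large. Finally, the method of \cite{ZC26} may sharpen the logarithmic factor.

\appendix

\section{Risk Measures and Tilted Distributions}

We need the duality of \cite{BT07} in a form that allows kinks in $u$. A \emph{certificate} for $(p,v)$ is a pair $(\eta,\xi)$ with
\[
\eta\in[\min v,\max v],\qquad\xi_i\in\partial u(v_i-\eta),\qquad\sum_ip_i\xi_i=1.
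\]
Put $\psi_i=u(v_i-\eta)-\xi_i(v_i-\eta)$. Since $u$ is concave and non-decreasing with $u(0)=0$,
\begin{equation}\label{eq:tangent}
u(t)\le\psi_i+\xi_it\ \ \text{for all }t\in\R,\qquad\xi_i\ge0,\qquad\psi_i\ge0.
\end{equation}
We call $q=(p_i\xi_i)_i$ the \emph{tilted law} and $D=\sum_ip_i\psi_i$ the \emph{penalty}.

\begin{lemma}\label{lem:dual}
A certificate exists. For any certificate, $\eta$ attains the supremum in $\rho_p(v)$, and
\[
\rho_p(v)=q\cdot v+D,\qquad\rho_p(v')\le q\cdot v'+D\quad\text{for all }v'.
\]
\end{lemma}

\begin{proof}
The concave function $\eta\mapsto\eta+\sum_ip_iu(v_i-\eta)$ is non-decreasing below $\min v$ and non-increasing above $\max v$. So it has a maximizer in between, and the sum rule for superdifferentials supplies $\xi$. For any certificate, \eqref{eq:tangent} gives $\eta'+\sum_ip_iu(v_i'-\eta')\le q\cdot v'+D$ for all $(\eta',v')$. Equality holds at $(\eta,v)$.
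\end{proof}

\section{Missing Lemmas for Upper Bounds}\label{app:upper}

\subsection{A One-Step Variance Bound}

\begin{lemma}\label{lem:secant}
If $H(1-u'_+(H/2))\ge1$, then $\ell(x)\le16Fx/H^2$ for $0<x\le H/4$. If $H\ge2$, then $b(x)\le19F/H^2$ for all $x\in\cI$, and $W\le2F$.
\end{lemma}

\begin{proof}
The first hypothesis gives $\ell(t)^2/b(t)\le F$ for $t\le H/2$. Hence
\[
\frac1{\ell(H/4)}\ge\int_{H/4}^{H/2}\frac{b(t)}{\ell(t)^2}\,dt\ge\frac H{4F}.
\]
The first claim follows because $\ell(x)/x$ is non-decreasing. If $H\ge2$ and $x\in\cI$, then $u'_+(H/2)\le\frac12$, so the first claim applies. The condition $z(x)\le x/8$ gives $b(x)\le\frac87\ell(x)/x\le19F/H^2$. Finally, $W(x)\le b(x)H^2/16\le2F$.
\end{proof}

\begin{lemma}\label{lem:var}
Let $v$ take values in $[0,H]$, and fix a certificate for $(p,v)$. Put
\[
\sigma^2=\Var_p\big(u(v-\eta)\big),\qquad\nu=\Var_q(v),\qquad K=1+D+\frac\nu H.
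\]
Then $\sigma\le2^8\sqrt{C_u}\,K/H$.
\end{lemma}

\begin{proof}
We must show that $\sigma^2\le2^{16}(H+F/H+W)K^2$. View $X=v-\eta\in[-\eta,H-\eta]$, $\xi$ and $\psi$ as random variables under $p$. Let
\[
m=\E[\xi X]\in[-H,H],\qquad\kappa=\E(\xi-1)_+=\E(1-\xi)_+\le1,
\]
so that $\nu=\E[\xi(X-m)^2]$. Since $1\in\partial u(0)$, $\xi>1$ implies $X\le0$, and $\xi<1$ implies $X\ge0$.

\emph{Two general estimates.} Let $c\ge1$, and write
\[
u(X)-m=\psi+\xi(X-m)+(\xi-1)m.
\]
On $\{\xi\le2c\}$ we have $|\xi-1|\le2c$ and $\psi\le2cH$. The latter holds because $\psi\le u(X)\le H$ when $X\ge0$, and $\psi\le\xi|X|$ otherwise. Therefore
\[
\E[(u(X)-m)^2;\xi\le2c]\le3(2cHD+2c\nu+4c\kappa m^2).
\]
The event $\{\xi>2c\}$ has probability at most $\kappa$. On it we use $(u(X)-m)^2\le2u(X)^2+2m^2$, and obtain
\begin{equation}\label{eq:split}
\sigma^2\le6cHK+14c\kappa m^2+2\,\E[u(X)^2;\xi>2c].
\end{equation}
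Next, suppose some outcome has $X=-t<0$. Then every outcome has $X\le H-t$, and hence $\xi\ge u'_+(H-t)$. So $\kappa\le1-u'_+(H-t)$. At the outcome in question, $\xi\ge b(t)$. The definition of $F$ now gives
\begin{equation}\label{eq:fall}
\min\{1,H\kappa\}\,u(X)^2\le F\xi\qquad\text{on }\{X\le0\}.
\end{equation}

\emph{Case 1: $H\kappa\le2K$.} Take $c=1$. We have $\kappa m^2\le2HK$ and $\E[\xi;\xi>2]\le2\kappa$. By \eqref{eq:fall},
\[
\E[u(X)^2;\xi>2]\le2F\max\{\kappa,1/H\}\le4FK/H,
\]
where the left side is zero if $\kappa=0$. Thus \eqref{eq:split} gives $\sigma^2\le34HK+8FK/H$.

\emph{Case 2: $H\kappa>2K$.} By concavity and \eqref{eq:tangent}, $\frac H2u'_+(\frac H2)\le u(\frac H2)\le\psi+\frac H2\xi$. Hence $\kappa\le1-u'_+(H/2)+2D/H$. It follows that $H(1-u'_+(H/2))\ge2K-2D\ge2$, so Lemma \ref{lem:secant} applies. With $\Lambda=16F/H^2$, it gives $\ell(t)\le\Lambda t$ for $t\le H/4$, and in particular $\Lambda\ge1$. Moreover,
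\begin{equation}\label{eq:quad}
u(X)^2\le\Lambda\,\xi X^2\qquad\text{on }\{X\le0\}.
\end{equation}
For $|X|\ge H/4$ this follows from \eqref{eq:fall}, since $H\kappa>1$. For $t=|X|\le H/4$, multiply $\ell(t)\le\Lambda t$ by $\ell(t)\le\xi t$.

Suppose first that $m\ge0$. On $\{X\le0\}$ we have $(X-m)^2\ge\max\{X^2,m^2\}$, and $\kappa\le\E[\xi;X\le0]$. So $\kappa m^2\le\nu$ and $\E[u(X)^2;\xi>2]\le\Lambda\nu$. Then \eqref{eq:split} with $c=1$ gives $\sigma^2\le22\Lambda HK=352FK/H$.

Now suppose that $m<0$. Put $x=|m|/4\le H/4$ and $c=\ell(x)/x\in[1,\Lambda]$. At $t=-x$, \eqref{eq:tangent} reads
\begin{equation}\label{eq:psi}
\psi\ge\xi x-\ell(x)=(\xi-c)x.
\end{equation}
Hence $\E(\xi-c)_+\le D/x$ and $\E[\xi;\xi>2c]\le2D/x$. By \eqref{eq:quad} and $X^2\le2(X-m)^2+2m^2$,
\[
\E[u(X)^2;\xi>2c]\le\Lambda(2\nu+4m^2D/x)\le16\Lambda HK.
\]
Thus \eqref{eq:split} yields
\begin{equation}\label{eq:almost}
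\sigma^2\le38\Lambda HK+224\,c\kappa x^2.
\end{equation}
It remains to prove that
\begin{equation}\label{eq:goal}
c\kappa x^2\le16\Lambda HK+16WK^2,
\end{equation}
for then \eqref{eq:almost} gives $\sigma^2\le57952\,FK/H+3584\,WK^2$.

Multiply \eqref{eq:tangent} at $t=x^2/H$ by $(1-\xi)_+\le\one_{\{X\ge0\}}$ and take expectations. Chebyshev's inequality under $q$ gives $\E[\xi;X\ge0]\le\nu/m^2$, so
\begin{equation}\label{eq:gain}
\kappa\,u(x^2/H)\le D+\frac{x^2}H\cdot\frac\nu{m^2}\le K.
\end{equation}
If $u'_+(x^2/H)>\frac12$, then $u(x^2/H)\ge x^2/(2H)$. So $\kappa x^2\le2HK$, and \eqref{eq:goal} holds. It also holds if $x^2\le16HK$.

We may therefore assume $u'_+(x^2/H)\le\frac12$ and $x^2>16HK$. Chebyshev's inequality gives $q(X<-x)\ge1-\nu/(9x^2)\ge\frac12$. On $\{X<-x\}$ we have $\xi\ge b(x)$. On this event, $\xi-1\ge\xi(1-1/b(x))$, and $\psi\ge\xi z(x)$ by \eqref{eq:psi}. Taking expectations,
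\[
1-1/b(x)\le2\kappa,\qquad z(x)\le2D\le\frac{x^2}{8H}\le\frac x8.
\]
So $x\in\cI$, and \eqref{eq:gain} gives $B(x)\le1+2D+2K\le4K$. Finally, $(\xi-1)_+\le(1-1/c)\xi+(\xi-c)_+$, so $\kappa\le1-1/c+D/x$. Since $c\le b(x)$,
\[
c\kappa x^2\le(b(x)-1)x^2+cxD\le16WK^2+\Lambda HK.
\]
This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sim}}

The function $Q^\pi$ is the value of a Markov reward process on $\cS\times\cA$ with transitions $(s,a)\to(s',\pi(s'))$. So it suffices to compare the values $V,V'$ of two finite reward processes with a common reward $R\in[0,1]$ and with rows $P_i,P'_i$. Products and inequalities between vectors are entrywise.

\emph{A local bound.} Suppose that $d(P_i,P'_i)\le h$ for all $i$, where $3h\ell(H)\le1$. Let $\eta\in[0,H]$ and $f=u(V'-\eta)$. By \eqref{eq:osc}, $f$ has oscillation at most $\ell(H)$. Center $f$ under $P_i$ and use the identity $p-p'=2\sqrt p(\sqrt p-\sqrt{p'})-(\sqrt p-\sqrt{p'})^2$. The Cauchy--Schwarz inequality gives
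\begin{equation}\label{eq:local}
|(P_i-P'_i)\cdot f|\le2h\sqrt{\Var_{P_i}(f)}+h^2\ell(H)\le1.
\end{equation}

For each $i$, take a certificate for $(P_i,V')$. Let $\widetilde P$ be the matrix of tilted laws, and let $D,\nu,\sigma,K$ be the vectors of the quantities in Lemma \ref{lem:var}. Set $J_i=\rho_{P_i}(V')-\rho_{P'_i}(V')$. Since \eqref{eq:local} holds for every $\eta\in[0,H]$, we have $|J_i|\le1$. Using the $\eta$ of the certificate, we also have $J_i\le2h\sigma_i+h^2\ell(H)$. Lemma \ref{lem:dual} gives
\begin{equation}\label{eq:tilted}
V'=R+\gamma(\widetilde PV'+D-J),\qquad V-V'\le\gamma\widetilde P(V-V')+\gamma J.
\end{equation}

Let $G=(I-\gamma\widetilde P)^{-1}$. It is non-negative with row sums $H$. The identity in \eqref{eq:tilted} gives
\[
\gamma GD=V'-GR+\gamma GJ\le2H.
\]
It also gives $V'-\gamma\widetilde PV'\le2+\gamma D$. Therefore
\[
\gamma\nu\le\gamma\widetilde P(V'^2)-V'^2+\big(V'^2-(\gamma\widetilde PV')^2\big)\le-(I-\gamma\widetilde P)V'^2+2H(2+\gamma D),
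\]
so $\gamma G\nu\le8H^2$. Altogether, $\gamma GK\le11H$. The inequality in \eqref{eq:tilted} and Lemma \ref{lem:var} now give
\[
V-V'\le\gamma GJ\le22\cdot2^8\sqrt{C_u}\,h+H\ell(H)h^2.
\]
By symmetry, the right side bounds $\|V-V'\|$.

\emph{The global bound.} Let $\alpha=\max_id(P_i,P'_i)$. Cut each arc from $\sqrt{P_i}$ to $\sqrt{P'_i}$ into $n$ equal parts. For large $n$, the local bound applies to consecutive kernels with $h=\alpha/n$. Summing,
\[
\|V-V'\|\le2^{13}\sqrt{C_u}\,\alpha+H\ell(H)\alpha^2/n.
\]
Let $n\to\infty$. The claim for $Q^*$ follows by maximizing over $\pi$.\qed

\subsection{Proof of Lemma \ref{lem:conc}}

We use Csisz\'ar's inequality \cite{Cs84}. For a convex set $\mathcal K$ of laws on a finite set, it states that
\[
\P(\widehat p\in\mathcal K)\le\exp\Big(-N\inf_{p'\in\mathcal K}\KL(p'\|p)\Big).
\]
The set $\mathcal B=\{p':\KL(p'\|p)\le L/N\}$ is compact and convex. The map $p'\mapsto\rho_{p'}(v)$ is continuous and convex, so it sends $\mathcal B$ onto an interval $[\rho_-,\rho_+]$. Consider the sets
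\[
\{p':\rho_{p'}(v)<\rho_-\}\qquad\text{and}\qquad\{p':\eta+p'\cdot u(v-\eta)>\rho_+\},\quad\eta\in\zeta\mathbb Z\cap[0,H].
\]
Each is convex and disjoint from $\mathcal B$. With the stated probability, $\widehat p$ lies in none of them.

Round the optimal $\eta\in[0,H]$ for $\widehat p$ down to the grid. As $u$ is non-decreasing, this lowers the objective by at most $\zeta$. Hence $\rho_-\le\rho_{\widehat p}(v)\le\rho_++\zeta$. Some $p'\in\mathcal B$ therefore has $|\rho_{p'}(v)-\rho_{\widehat p}(v)|\le\zeta$, and \eqref{eq:dist} completes the proof.\qed

\section{Lower Bounds}\label{app:lower}

\subsection{Hard-to-Learn MDP Constructions}

The first lemma is a version of the hidden-arm argument from bandit lower bounds; see, e.g., \cite{MaTs04}. Let $N_s$ be the number of calls made at state $s$.

\begin{lemma}\label{lem:hidden}
Suppose that in $M_0$ all actions at $s$ have transition law $\mu$. Let $M_a$ be obtained by changing the law of $(s,a)$ to $\mu'$, where $d(\mu,\mu')\le\alpha$. Put $n_0=A/(2^{12}\alpha^2)$. For any algorithm and any events $E_a$ determined by its output,
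\[
\frac1A\sum_a\big|\P_a(E_a,\,N_s\le n_0)-\P_0(E_a,\,N_s\le n_0)\big|\le\frac18.
\]
\end{lemma}

\begin{proof}
Let $n=1/(2^8\alpha^2)$. The total variation distance between the $\lfloor n\rfloor$-fold products of $\mu$ and $\mu'$ is at most
\[
\big(1-\cos^{2\lfloor n\rfloor}d(\mu,\mu')\big)^{1/2}\le\sqrt n\,\alpha=\tfrac1{16}.
\]
Draw all samples in advance. Couple the runs on $M_0$ and $M_a$ so that their first $\lfloor n\rfloor$ samples at $(s,a)$ agree with probability at least $\frac{15}{16}$. Let them share their internal randomness and the samples at all other pairs.

In the run on $M_0$, let $n_a'$ count the calls to $(s,a)$ among the first $\lfloor n_0\rfloor$ calls at $s$. Suppose the coupled samples agree and $n'_a\le n$. Then the two runs coincide until they stop or exceed $n_0$ calls at $s$. So $E_a\cap\{N_s\le n_0\}$ occurs in both or in neither. At most $n_0/n=A/16$ actions have $n'_a>n$, and the claim follows.
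\end{proof}

For $r\in\{0,1\}$, consider a state with reward $r$ that loops with probability $1-p$. With probability $p$ it moves to an absorbing state with reward $1-r$. Denote its value by $v_r(p)$. We identify $p$ with the corresponding two-point law.

\begin{lemma}\label{lem:loop}
Suppose that $|v_r(p_0)-v_r(p_1)|\ge\Delta$ and $d(p_0,p_1)\le\alpha_0$. Let $S,A\ge2$, $\delta\le\frac18$ and $\eps\le\Delta/3$. Every $(\eps,\delta)$-value-correct or $(\eps,\delta)$-policy-correct algorithm has $T\ge2^{-20}SA\Delta^2/(\alpha_0^2\eps^2)$.
\end{lemma}

\begin{proof}
Cut the arc from $p_0$ to $p_1$ into $\lfloor\Delta/(3\eps)\rfloor$ equal parts. The endpoints $\mu,\mu'$ of some part have values $v$ and $v'\ge v+3\eps$, and $d(\mu,\mu')\le\alpha:=6\alpha_0\eps/\Delta$. Let $M_0$ consist of the absorbing state and $S-1$ looping states, with all actions following $\mu$.

Fix a looping state $s$, and take $M_a$ and $n_0$ from Lemma \ref{lem:hidden}. In $M_a$ we have $V^*(s)=v'$, while $V^\pi(s)=v$ if $\pi(s)\ne a$.

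For value learning, let every $E_a$ be the event $\{\max_{a'}Q(s,a')\le v+\eps\}$. Then $\P_0(E_a)\ge\frac78$ and $\P_a(E_a)\le\frac18$. Lemma \ref{lem:hidden} gives $\P_0(N_s\le n_0)\le\frac38$.

For policy learning, let $E_a=\{\pi(s)\ne a\}$. Then $\P_a(E_a)\le\frac18$, and at least half of the events $E_a$ occur in every run. Lemma \ref{lem:hidden} gives $\P_0(N_s\le n_0)\le\frac12$.

In both cases $\E_0N_s\ge n_0/2$. Summing over $s$ gives $T\ge(S-1)n_0/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:value}}

We apply Lemma \ref{lem:loop} with $r=1$ and $p_0=0$. Note that $v_1(0)=H$ and $d(0,p)=\arcsin\sqrt p\le2\sqrt p$.

Since an OCE is at most the mean, $v_1(1/H)\le1/(1-\gamma^2)\le2H/3$. Taking $\Delta=H/3$ and $\alpha_0^2=4/H$ proves the first bound.

For the second, write $b=b(x)$ and $\kappa=\min\{1/H,\,1-u'_+(H-x)\}$. Then $F(x)=H\kappa\,\ell(x)^2/b$, and the condition on $\eps$ forces $\kappa>0$. If $b<2$, then $F(x)\le2H^2$ and the first bound suffices. Otherwise set
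\[
p=\frac\kappa{b-1+\kappa}\le\frac{2\kappa}b,\qquad q=pb\ge\kappa,
\]
so that $(1-p)(1-\kappa)=1-q$. For all $t\in\R$,
\[
u(t)\le(1-\kappa)t+\kappa(H-x),\qquad u(t)\le b\,(t+z(x)).
\]
The first inequality follows from $u(t)\le t$ when $t\le H-x$, and from $u'_+(H-x)\le1-\kappa$ beyond that point. The second is the tangent at $-x$.

Let $v=v_1(p)$. Apply the first inequality to the loop and the second to the exit. For every $\eta$,
\[
\eta+(1-p)u(v-\eta)+pu(-\eta)\le(1-q)v+q\big(H-\ell(x)/b\big).
\]
The Bellman equation now gives $H-v\ge\gamma(1-q)(H-v)+\gamma q\,\ell(x)/b$. Since $\gamma q\ge\kappa/2$ and $\kappa\le1/H$,
\[
H-v\ge\frac{\gamma q}{1-\gamma+\gamma q}\cdot\frac{\ell(x)}b\ge\frac{H\kappa\,\ell(x)}{3b}=\frac{F(x)}{3\ell(x)}=:\Delta.
\]
With $\alpha_0^2=8\kappa/b$, we get $\Delta^2/\alpha_0^2=HF(x)/72$. Lemma \ref{lem:loop} completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:policy}}

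By Theorem \ref{thm:value}, it suffices to prove $T=\Omega(SAH^2W/\eps^2)$ when $W>0$. Choose $x\in\cI$ with $W(x)\ge W/2$. If $x\le\sqrt H$, Lemma \ref{lem:secant} gives $H^2W(x)\le19HF$, and Theorem \ref{thm:value} again suffices. So assume $x>\sqrt H$, which forces $H>16$.

Write $b=b(x)>1$ and $B=B(x)$, and set
\[
y=\frac{x^2}H\le\frac x4,\qquad\theta=u'_+(y)\le\frac12,\qquad w=\frac{x+y}2\le x,\qquad g=\frac{2^{14}B\eps}H.
\]
We have $B\le1+x/8+x/4\le2x$. The condition on $\eps$ gives $\eps\le x/8$ and $g\le B/32\le x/16$.

\paragraph{Step 1: Two lotteries.}
Let
\[
p=\frac{1-\theta}{b-\theta},\qquad p'=p-\frac{8g}{bx}.
\]
Then $p\ge1/(2b)$, $p'\ge0$, and $1-1/b\le1-p\le2(1-1/b)$. By \eqref{eq:dist},
\begin{equation}\label{eq:alpha}
d(p,p')^2\le\frac{(p-p')^2}{p(1-p)}\le\frac{128g^2}{(b-1)x^2}=\frac{2^{35}\eps^2}{H^2W(x)}=:\alpha^2.
\end{equation}
For $t\ge0$, let $r_p(t)$ be the OCE of the lottery that pays $0$ with probability $p$ and $t$ otherwise. We claim that
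\begin{equation}\label{eq:gap}
r_{p'}(t)\ge r_p(t)+g\qquad\text{whenever }|t-w|\le\eps.
\end{equation}
For such $t$ we have $x/4\le t-y\le x$. On $(0,t-y)$, the function $\eta\mapsto\eta+pu(-\eta)+(1-p)u(t-\eta)$ has slope at least $1-pb-(1-p)\theta=0$. So it has a maximizer $\eta\in[x/4,t]$. Using this $\eta$ for $p'$ gives $r_{p'}(t)-r_p(t)\ge(p-p')\ell(x/4)$. By convexity, $\ell(x/4)\ge b(x/4-z(x))\ge bx/8$. This proves \eqref{eq:gap}.

\paragraph{Step 2: The tilted law of the better lottery.}
For the lottery defining $r_p(2w)$, the pair $\eta=x$, $\xi=(b,\theta)$ is a certificate. Its tilted probability of the high outcome is $j=(1-p)\theta$. Its penalty is $D=pb\,z(x)+(1-p)(u(y)-\theta y)$. As $pb\le1$ and $w^2/H\le y$,
\[
D+jw^2/H\le z(x)+(1-p)u(y)\le2B.
\]
Take any certificate for the lottery defining $r_{p'}(w)$, and define $j',D'$ in the same way. By Lemma \ref{lem:dual} and \eqref{eq:osc},
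\begin{align*}
D'+j'w&=r_{p'}(w)\le r_p(w)+(p-p')\ell(w)\le D+jw+B,\\
D'+2j'w&\ge r_{p'}(2w)\ge r_p(2w)=D+2jw.
\end{align*}
Subtracting the second line from twice the first gives $D'\le D+2B$. Multiplying the first line by $w$ bounds $j'w^2$. We obtain
\begin{equation}\label{eq:tiltbounds}
D'\le4B,\qquad j'w^2\le3HB.
\end{equation}

\paragraph{Step 3: The MDP.}
Let $\omega=w/\lceil4w\rceil\in[\frac16,\frac14]$. Let $\bar r\in[0,w]$ be $r_{p'}(w)$ rounded down to a multiple of $\omega$. A \emph{block} has state set $\omega\mathbb Z\cap[0,H]$, of size at most $7H$. The states in $[H/4,3H/4]$ are \emph{active}. Every other state $s$ is absorbing with reward $(1-\gamma)s$.

At an active state $s$, all actions have reward
\[
(1-\gamma)s-\gamma\big(r_{p'}(w)-\bar r\big)\in[0,1].
\]
They lead to $s-\bar r$ or to $s-\bar r+w$, and both lie in the block because $w\le H/4$. The lower successor has probability $p'$ under one hidden action $a_s$, and probability $p$ under all other actions. Substitution in the Bellman equation shows that $V^*(s)=s$.

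The MDP consists of $\lfloor S/(7H)\rfloor$ disjoint blocks, padded with absorbing states.

\paragraph{Step 4: A good policy finds most hidden actions.}
Let $\pi$ be $\eps$-optimal and fix a block. Put $e=V^*-V^\pi\in[0,\eps]$. This function vanishes at inactive states, and we extend it by zero to $\omega\mathbb Z$. Let $Y$ equal $w-\bar r$ with probability $j'$, and $-\bar r$ otherwise.

At an active state, $V^\pi$ at the upper successor minus $V^\pi$ at the lower one is within $\eps$ of $w$. We can thus use \eqref{eq:gap} to replace the action $\pi(s)$ by $a_s$, and then apply Lemma \ref{lem:dual}. This gives
\begin{equation}\label{eq:super}
e(s)-\gamma\,\E e(s+Y)\ge\gamma g\,\one_{\{\pi(s)\ne a_s\}}.
\end{equation}
We have $\E Y=r_{p'}(w)-\bar r-D'$ and $|Y|\le H/4$. So \eqref{eq:tiltbounds} yields $|\E Y|\le4B$ and $\E Y^2\le j'w^2+(\E Y)^2\le4HB$.

Let $\varphi_0(s)=1-16(s-H/2)^2/H^2$ and $\varphi=(\varphi_0)_+$. The weight $\varphi$ vanishes off the active states. At an active state, $\varphi(s)=\varphi_0(s)$, and $\varphi\ge\varphi_0$ everywhere. Hence
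\[
\varphi(s)-\gamma\,\E\varphi(s-Y)\le\frac1H+\frac8H|\E Y|+\frac{16}{H^2}\E Y^2\le\frac{97B}H.
\]
Multiply \eqref{eq:super} by $\varphi(s)$, sum over $s$, and shift the summation index. There are at most $H/\omega$ active states, so
\[
\gamma g\sum_s\varphi(s)\one_{\{\pi(s)\ne a_s\}}\le\sum_se(s)\big(\varphi(s)-\gamma\,\E\varphi(s-Y)\big)\le\frac{97B\eps}\omega.
\]
Since $\varphi\ge\frac34$ on an interval of length $H/4$, we also have $\sum_s\varphi(s)\ge\frac34\lfloor H/(4\omega)\rfloor\ge H/(6\omega)$.

From now on, sums run over the active states of all blocks. Define
\[
\Phi=\sum_s\varphi(s)\ge\frac S{21},\qquad Z=\frac1\Phi\sum_s\varphi(s)\one_{\{\pi(s)\ne a_s\}}\in[0,1].
\]
The preceding bounds show that every $\eps$-optimal policy has $Z\le1164/2^{14}<\frac18$.

\paragraph{Step 5: Counting samples.}
We follow Assouad's method and draw the hidden actions independently and uniformly. A correct algorithm has $\E Z<\frac18+\delta\le\frac14$.

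Fix an active state $s$ and condition on all other hidden actions. Apply Lemma \ref{lem:hidden} with $E_a=\{\pi(s)=a\}$ and with $\alpha$ from \eqref{eq:alpha}. It gives
\[
\P(\pi(s)=a_s,\,N_s\le n_0)\le\frac1A+\frac18\le\frac58.
\]
By Markov's inequality, $\P(\pi(s)\ne a_s)\ge\frac38-\E N_s/n_0$. Since $\varphi\le1$ and $\sum_sN_s\le T$, we get $\E Z\ge\frac38-T/(n_0\Phi)$. Hence
\[
T>\frac{n_0\Phi}8=\Omega\Big(\frac{SA\,H^2W(x)}{\eps^2}\Big),
\]
as required.\qed

\section{Auxiliary Results}\label{app:aux}

\begin{proof}[Proof of Proposition \ref{prop:eval}]
Since $\ell(x)/b(x)\le x$, we have $F\le H\ell(H)$. For $x\in\cI$, $W(x)\le b(x)x^2\le\frac87x\ell(x)\le H\ell(H)$. As $\ell(H)\ge H\ge1$, this gives $C_u\le3H^3\ell(H)$. Now let $H\ge2$.

(i) Here $z\equiv0$ and $F=\min\{1,H(1-\lambda_1)\}\lambda_2H^2$. If $\lambda_1>\frac12$, then $W=0$. The claim follows by considering $\lambda_2\le2$ and $\lambda_2>2$ separately.

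If $\lambda_1\le\frac12$, then $\cI=(0,H/4]$. With $t=(1-1/\lambda_2)x^2/H$, we have $W(x)=\lambda_2Ht/(1+\lambda_1t)^2$. Hence
\[
H^2W\asymp H^3\min\{(\lambda_2-1)H,\ \lambda_2/\lambda_1\}.
\]
The remaining term $HF=\lambda_2H^3$ is $\mathcal O(H^3)$ if $\lambda_2\le2$, and $\mathcal O(H^2W)$ otherwise.

In (ii) and (iii), $b$ is convex and $b(0+)=1$. Hence $\ell(x)\le x(1+b(x))/2$, that is, $z(x)\ge x(b(x)-1)/(2b(x))$. For $x\in\cI$ this forces $b(x)\le\frac43$. Since $B(x)^2\ge4z(x)$, we get $W(x)\le b(x)x/2\le H$. Therefore $C_u\asymp H^3+HF$ in both cases.

(ii) The ratio $\ell(x)^2/b(x)=4\beta^{-2}\sinh^2(\beta x/2)$ is increasing and at least $x^2$. This gives the upper bound. If $\beta H\le2$, both sides of the claim are of order $H^3$. Otherwise take $x=H-1/\beta$. Then $1-u'(H-x)>\frac12$, so $F(x)\asymp\beta^{-2}\sinh^2(\beta H/2)$. Also $F(x)/\ell(x)=(1-e^{-\beta x})/\beta\ge1/(2\beta)$.

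(iii) Here $\ell(x)^2/b(x)\asymp x^2(1+\lambda x)$, which gives the upper bound. If $\lambda H\le1$, both sides of the claim are of order $H^3$. Otherwise take $x=H/2$. Then $1-u'(H-x)\ge\frac12$, so $F(x)\asymp H^2(1+\lambda H)$. Also $F(x)/\ell(x)\ge H/4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:three}]
The upper bounds are Theorem \ref{thm:upper}. For entropic risk and mean-variance, apply Theorem \ref{thm:value} with the points $x$ chosen in the previous proof. When $\beta H\le2$ or $\lambda H\le1$, its first bound suffices.

For CVaR, apply Lemma \ref{lem:loop} with $r=0$, $p_0=1-\tau$ and $p_1=1-\gamma\tau$. Probabilities near $1-\tau$ are also used in \cite{DKZ25}. The two Bellman equations are $v=\gamma v$ and $v=\gamma(\gamma v+1)$. So the values are $0$ and $\gamma H/(1+\gamma)\ge H/3$. By \eqref{eq:dist},
\[
d(p_0,p_1)^2\le\frac{\tau^2/H^2}{\gamma\tau(1-\gamma\tau)}\le\frac{2\tau}{H^2(1-\gamma\tau)}.
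\]
Lemma \ref{lem:loop} gives $T=\Omega\big(SAH^4(1-\gamma\tau)/(\tau\eps^2)\big)$ for both learning problems.
\end{proof}

\end{document}
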